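# Sharp Condition-Number Bounds for Weighted ℓ1 Analysis at Every Number of Gaussian Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Daei, Haddadi and Amini bounded the statistical dimension of weighted $\ell_1$ analysis by $\kappa^2$ times that of weighted $\ell_1$ minimization, where $\kappa$ is the condition number of the analysis operator. They chose weights by minimizing this bound. We determine how far the bound and the weights can be improved for noiseless Gaussian measurements.

Fix the support and consider invertible operators with condition number at most $\kappa$. The failure probability is largest for the diagonal operator that equals $\kappa$ on the support and $1$ elsewhere, and smallest for its inverse. This holds exactly, for all positive weights and every number of measurements. For arbitrary closed convex cones we prove a sharp counterpart, which extends Wielandt's inequality to all Grassmann angles. For possibly redundant operators of full column rank, with sparsity below the signal dimension and prior accuracies in $(0,1)$, we give explicit weights whose worst-case statistical dimension is within $3$ of the optimum. The earlier weights can miss this optimum by a factor of order $\kappa^2$.

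**Index Terms.** $\ell_1$ analysis, prior information, conic integral geometry, condition number.

## I. Introduction

Compressed sensing seeks a structured vector $x\in\mathbb R^n$ from measurements $y=Ax$, where $A$ has $m<n$ rows. In the analysis model, the structure is that $\Omega x$ has a small support $\mathcal S$ for a known operator $\Omega\in\mathbb R^{p\times n}$. One may also know a partition $\mathcal P_1,\dots,\mathcal P_L$ of $\{1,\dots,p\}$ and the accuracies $\alpha_i=|\mathcal P_i\cap\mathcal S|/|\mathcal P_i|$. This information is used to choose the weights in

$$
\mathsf P^w:\quad \min_{z\in\mathbb R^n}\ \sum_{j=1}^p w_j|(\Omega z)_j|\quad\text{s.t.}\quad Az=y. \tag{1}
$$

For Gaussian $A$, the transition from failure to success occurs near the statistical dimension $\delta$ of the descent cone $\mathcal D(\Omega,w,x)$ [2]. Daei, Haddadi and Amini [1] showed that

$$
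\delta(\mathcal D(\Omega,w,x))\le\kappa(\Omega)^2\,\delta(\mathcal D(I,w,\Omega x)), \tag{2}
$$

with a reverse inequality, with factor $\kappa(\Omega)^{-2}$, when $p=n$. Minimizing the right-hand side led them to the weights that Flinth [3] found for $\Omega=I$. They left open whether the bound is tight and whether the weights are optimal.

The closest earlier work is that of Amelunxen, Lotz and Walvin [4], who treat general cones and refine (2) using Renegar's condition number, polarity and random projections. Kabanava and Rauhut [5] proved that order $\kappa^2s\log(ep/s)$ measurements suffice for unweighted recovery at sparsity $s$. Genzel, Kutyniok and März [6] gave an upper bound that uses the Gram matrix of $\Omega$, and Takbiri and Daei [7] designed weights from it. These results estimate a statistical dimension or a Gaussian width.

We work with the failure probability itself. For invertible operators we find its exact maximum and minimum at each $m$ (Theorem 2). We also find the best possible bound for a cone about which only the failure probability is known (Theorem 1). Both results come from one fact: the derivative of the failure probability under linear deformations is a matrix with at most one negative eigenvalue. We then solve the minimax weight problem, up to an additive constant, for $p\ge n>s$ and accuracies in $(0,1)$ (Theorem 3).

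Section II collects the geometric tools. Section III states the results, and Section IV compares them with [1]. The proofs are in the Appendix.

In what follows, $A\in\mathbb R^{m\times n}$ and $g$ have independent standard normal entries, $m\ge1$, $\Omega$ has rank $n$, $x\ne0$, and all weights are positive. We write $s=|\mathcal S|$ and $s_i=|\mathcal P_i\cap\mathcal S|$. The ratio of the extreme singular values of $T$ is $\kappa(T)$, and $\kappa\ge1$ is a fixed number. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\odot$ the entrywise product. The vector $w^{[c]}$ is obtained from $w$ by multiplying the entries in $\mathcal S$ by $c$.

## II. Convex Geometry

### A. Descent Cones and Grassmann Angles

Put $a=w\odot\operatorname{sgn}(\Omega x)$ and $\mathcal B=\{z:z_{\mathcal S}=0,\ |z_j|\le w_j\text{ for all }j\}$. The descent cone of (1) at $x$ and its polar are

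$$
\mathcal D(\Omega,w,x)=\Big\{v:\langle a,\Omega v\rangle+\sum_{j\notin\mathcal S}w_j|(\Omega v)_j|\le0\Big\}, \tag{3}
$$

$$
\mathcal D(\Omega,w,x)^\circ=\bigcup_{\tau\ge0}\tau\,\Omega^T(a+\mathcal B). \tag{4}
$$

**Definition 1.** The Grassmann angles and the statistical dimension of a closed convex cone $\mathcal C\subseteq\mathbb R^n$ are

$$
q_m(\mathcal C)=\mathbb P\{\operatorname{null}(A)\cap\mathcal C\ne\{0\}\},\qquad \delta(\mathcal C)=\mathbb E\operatorname{dist}^2(g,\mathcal C^\circ). \tag{5}
$$

The probability that $x$ is not the unique solution of (1) is $q_m(\mathcal D(\Omega,w,x))$. It falls from near $1$ to near $0$ in a window of width $O(\sqrt n)$ around $\delta$ [2].

The function $q_m$ is monotone under inclusion, is unchanged by isometric embeddings, and vanishes for $m\ge n$. On cones that are not subspaces, it is continuous in the Hausdorff distance between spherical sections, and

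$$
q_m(\mathcal C)+q_{n-m}(\mathcal C^\circ)=1,\qquad 1\le m\le n-1. \tag{6}
$$

These are standard consequences of the conic Crofton formula [8].

Let $\Pi$ be the orthogonal projection onto the row space of $A$, with $1\le m\le n-1$. For a unit vector $e$, the variable $e^T\Pi e$ has the $\mathrm{Beta}(\frac m2,\frac{n-m}2)$ density, which we denote by $\rho$. The circular cone with axis $e$ and half-angle $\theta$ shares a ray with $\operatorname{null}(A)$ exactly when $e^T\Pi e\le\sin^2\theta$.

**Definition 2.** The angle $\theta_m(\mathcal C)\in[0,\pi/2]$ is the half-angle of the circular cone with the same $m$th Grassmann angle as $\mathcal C$:

$$
q_m(\mathcal C)=\int_0^{\sin^2\theta_m(\mathcal C)}\rho(b)\,db. \tag{7}
$$

The spherical Alexandrov–Fenchel inequalities of [9] compare these angles for different $m$. Here $m$ is fixed and the cone varies.

### B. Smooth Cones

Call a cone *smooth* if it is generated by a convex body with $C^\infty$ boundary and positive curvature in a hyperplane that misses the origin. For $n=2$, this body is a segment.

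Every closed convex cone that is not a subspace is a limit of smooth cones. Indeed, it is the closure of the cone over a hyperplane section, and this section can be truncated and then smoothed [10, Sec. 3.4]. Central symmetry of the section can be preserved.

For a smooth cone in dimension $n\ge3$, the set $\Sigma=\partial\mathcal C\cap\mathbb S^{n-1}$ is a hypersurface of the sphere with positive principal curvatures $\lambda_1,\dots,\lambda_{n-2}$. Let $\sigma_j$ be their $j$th elementary symmetric function. Up to normalization, $q_m$ is a spherical quermassintegral. If $\Sigma$ moves with outward normal speed $V$, its first variation is ([11]; see also [9, (2.16)])

$$
\frac{d}{dt}q_m=c_{n,m}\int_\Sigma\sigma_{n-1-m}V,\qquad c_{n,m}>0. \tag{8}
$$

### C. Classical Inequalities

We use the following results.

- *Anderson* [12]. If $\mathcal K=-\mathcal K$ is convex, then $\mathbb P\{g\in\mathcal K+z\}\le\mathbb P\{g\in\mathcal K\}$ for every $z$.
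- *Brascamp–Lieb* [13]. Under the standard Gaussian law conditioned on a convex set with nonempty interior, $\operatorname{Var}f\le\mathbb E\|\nabla f\|^2$ for Lipschitz $f$. The set may be the whole space.
- *Alexandrov* [10, Sec. 5.5]. Let $Q(B,B')$ be a mixed discriminant whose remaining arguments are positive definite. Then $Q(B,I)^2\ge Q(B,B)Q(I,I)$ for every symmetric $B$.

## III. Main Results

We begin with the effect of a small linear deformation.

**Proposition 1.** *Let $\mathcal C\subset\mathbb R^n$ be a smooth cone and $1\le m\le n-1$. Let $\mathcal E$ be the event $\operatorname{null}(A)\cap\mathcal C\ne\{0\}$, and put $M=\mathbb E[(A^TA-mI)\mathbf 1_{\mathcal E}]$. Then $\operatorname{tr}M=0$, and for every symmetric $H$,*

$$
\frac{d}{dt}\Big|_{t=0}q_m(e^{tH}\mathcal C)=\operatorname{tr}(HM). \tag{9}
$$

*Moreover, there is a vector $c$, fixed by every orthogonal map that preserves $\mathcal C$, such that $u^TMu\ge0$ for all $u\perp c$. In particular, $M$ has at most one negative eigenvalue.*

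The proof is in Appendix A. It adapts the Bochner method of Shenfeld and van Handel [14] to hypersurfaces of the sphere. Hu and Ivaki [15] use the corresponding integral identity for Euclidean hypersurfaces.

**Theorem 1.** *Let $\mathcal C\subseteq\mathbb R^n$ be a closed convex cone, let $T$ be invertible with $\kappa(T)\le\kappa$, and let $1\le m\le n-1$. Then, with values in $[0,\infty]$,*

$$
\kappa^{-1}\tan\theta_m(\mathcal C)\le\tan\theta_m(T\mathcal C)\le\kappa\tan\theta_m(\mathcal C). \tag{10}
$$

*For every circular cone, each bound is attained by some $T$ for all $m$ at once.*

The proof is in Appendix B. For $n=2$, (10) is Wielandt's inequality on the distortion of angles [16, Sec. 7.4]. With $T=\Omega^{-1}$, it applies to the closed descent cone of any convex regularizer.

For weighted $\ell_1$ analysis we can identify the extremal operators. Let $F_m(w,\mathcal S)$ be the failure probability of (1) when the operator is the $p\times p$ identity and the signal has support $\mathcal S$. By symmetry, it does not depend on the nonzero values of the signal.

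**Theorem 2.** *Let $p\ge n$, $\kappa(\Omega)\le\kappa$ and $\operatorname{supp}(\Omega x)=\mathcal S$. For all positive weights and every $m$,*

$$
\mathbb P\{\mathsf P^w\text{ fails}\}\le F_m(w^{[\kappa]},\mathcal S). \tag{11}
$$

*If $p=n$, then also*

$$
\mathbb P\{\mathsf P^w\text{ fails}\}\ge F_m(w^{[1/\kappa]},\mathcal S). \tag{12}
$$

*For $p=n$, the diagonal operator with entries $\kappa$ on $\mathcal S$ and $1$ elsewhere gives equality in (11), and its inverse gives equality in (12).*

The proof is in Appendix C. Its main step shows that the Grassmann angles of the cone over a symmetric convex set cannot increase when the set undergoes a linear contraction. The extreme values of $m$ follow from Anderson's work [12]. The analogue for Euclidean intrinsic volumes is due to Paouris and Pivovarov [17].

Theorem 2 also covers correlated measurements. Suppose the rows of the measurement matrix have law $N(0,\Gamma)$ with $\kappa(\Gamma)\le\kappa^2$. Taking $\Omega=\Gamma^{-1/2}$ shows that both the hardest and the easiest covariance for recovering a given vector by $\ell_1$ minimization can be taken diagonal.

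We turn to the weights, and now take the redundancy into account. For a scalar standard normal $g$ and $t\ge0$, put

$$
\phi(t)=\mathbb E(|g|-t)_+^2,\qquad \chi(t)=\mathbb E(|g|-t)_+=-\tfrac12\phi'(t).
$$

Let $\ell_j=(\Omega\Omega^\dagger)_{jj}$ be the leverage scores. They lie in $[0,1]$ and sum to $n$. Call $\Omega$ *balanced* if they are all equal.

**Proposition 2.** *Let $\kappa(\Omega)\le\kappa$ and $\operatorname{supp}(\Omega x)=\mathcal S$. For every $\tau\ge0$,*

$$
\delta(\mathcal D(\Omega,w,x))\le\kappa^2\tau^2\|w_{\mathcal S}\|^2+\sum_{j\in\mathcal S}\ell_j+\sum_{j\notin\mathcal S}\ell_j\,\phi\Big(\frac{\tau w_j}{\sqrt{\ell_j}}\Big), \tag{13}
$$

*where terms with $\ell_j=0$ are zero. Suppose also that $1\le s<n$, and let $\mathcal J$ index $n-s$ smallest weights outside $\mathcal S$. Then the supremum of the left-hand side over all such $\Omega\in\mathbb R^{p\times n}$ and $x$ lies in $[\Psi-3,\Psi]$, where*

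$$
\Psi=\Psi(w,\mathcal S)=\min_{\tau\ge0}\Big\{s+\kappa^2\tau^2\|w_{\mathcal S}\|^2+\sum_{j\in\mathcal J}\phi(\tau w_j)\Big\}. \tag{14}
$$

The proof is in Appendix D. For tight frames, (13) comes from clipping the analysis coefficients of $g$, as in [6]. The additional point is that $\kappa$ enters only the term $\|w_{\mathcal S}\|^2$.

For $0<\alpha<1$, define

$$
\psi_\kappa(\alpha)=\min_{t\ge0}\big\{\alpha(1+\kappa^2t^2)+(1-\alpha)\phi(t)\big\}. \tag{15}
$$

The minimizer $\omega_\kappa(\alpha)$ decreases in $\alpha$. It is the unique positive root of

$$
\kappa^2\alpha\,\omega=(1-\alpha)\chi(\omega). \tag{16}
$$

Let $\Delta(w)$ be the supremum of $\delta(\mathcal D(\Omega,w,x))$ over all $\Omega\in\mathbb R^{p\times n}$ with $\kappa(\Omega)\le\kappa$ and all $x$ consistent with the accuracies.

**Theorem 3.** *Let $p\ge n$ and $0<\alpha_i<1$ for all $i$.*

*(a) Suppose $s<n$. Choose $\beta\in[0,1)$ with $\sum_i s_i/\max\{\alpha_i,\beta\}=n$. Put $\tilde\alpha_i=\max\{\alpha_i,\beta\}$ and $n_i=s_i/\tilde\alpha_i$. Let $w^*$ equal $\omega_\kappa(\tilde\alpha_i)$ on $\mathcal P_i$, and let $m^*=\sum_i n_i\psi_\kappa(\tilde\alpha_i)$. Then*

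$$
\Delta(w^*)\le m^*,\qquad \Delta(w)\ge m^*-3\quad\text{for every }w\in(0,\infty)^p. \tag{17}
$$

*(b) Suppose instead that $r=p/n$ is an integer dividing every $s_i$ and $|\mathcal P_i|$, and restrict $\Delta$ to balanced operators. Then (17) holds with $\tilde\alpha_i=\alpha_i$ and $n_i=|\mathcal P_i|/r$.*

The proof is in Appendix E. The weights of [1] are $\omega_1(\alpha_i)$, so the minimax rule makes two corrections. Conditioning multiplies the odds $\alpha_i/(1-\alpha_i)$ by $\kappa^2$, and unrestricted redundancy first raises small accuracies to the floor $\beta$.

When $p=n$, a single pair $(\Omega,x)$ gives the lower bound in (17) for all weights that are constant on the sets $\mathcal P_i$. For such weights, which are those considered in [1], the bound therefore holds even if they are tuned after $\Omega$ is revealed.

When $p>n$, the operators used for the lower bound have zero rows in (a) and repeated rows in (b). In this case we determine the worst statistical dimension within $3$, but not the exact worst failure probability.

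## IV. Examples

The following comparisons are analytic. They use the elementary estimates $\phi(t),\chi(t)\le e^{-t^2/2}$, and $\log\phi(t)\sim-t^2/2$ as $t\to\infty$. We write $\hat w$ for the weights of [1] and $\hat\omega_i$ for their value on $\mathcal P_i$.

*The constant in (2).* Take $p=n$ and equal weights. By Proposition 2, the worst statistical dimension is within $3$ of $n\psi_\kappa(s/n)$. For fixed $\kappa$, we have $\psi_\kappa(\alpha)\sim2\kappa^2\alpha\log(1/\alpha)$ as $\alpha\to0$. Indeed, $t^2=2\log(1/\alpha)$ achieves this value, while $t^2\le2(1-\varepsilon)\log(1/\alpha)$ makes $\phi(t)$ much larger. Hence the factor $\kappa^2$ in (2) cannot be lowered.

*Ignoring the condition number.* Fix $\kappa$, let $p=n\to\infty$, and put $k=\lceil\log^2n\rceil$. Take two sets with $|\mathcal P_1|=2k$, $s_1=k$ and $s_2=1$. Using $t=0$ and $t=\sqrt{2\log n}$, respectively, in (15) gives

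$$
m^*\le2k+2+2\kappa^2\log n=(2+o(1))k.
$$

Now $\hat\omega_1=\chi(\hat\omega_1)\ge\sqrt{2/\pi}-\hat\omega_1$, so $\hat\omega_1^2\ge1/(2\pi)$. Also $\hat\omega_2\le n\chi(\hat\omega_2)$, so $\hat\omega_2\le\sqrt{2\log n}$. Fix $\varepsilon\in(0,1)$ and consider (14). If $\tau\le1-\varepsilon$, the last sum is at least $n^{\varepsilon-o(1)}$, which is much larger than $k$. Otherwise, the middle term is at least $(1-\varepsilon)^2\kappa^2k/(2\pi)$. Therefore

$$
\liminf_{n\to\infty}\frac{\Delta(\hat w)}{\Delta(w^*)}\ge\frac{\kappa^2}{4\pi}.
$$

This is the largest possible order for $p=n$. Taking $\tau=1$ in (14) always gives $\Delta(\hat w)\le\kappa^2\sum_i|\mathcal P_i|\psi_1(\alpha_i)\le\kappa^2m^*$.

*Ignoring the redundancy.* Let $\kappa=1$ and $p\ge3n$. Take two sets with $|\mathcal P_1|=n$ and $s_1=s_2=\gamma n$, where $0<\gamma<1/2$. Then $\beta=2\gamma$, so $w^*$ is constant and $m^*=n\psi_1(2\gamma)$. The ratio $R=\hat\omega_2/\hat\omega_1>1$ tends to infinity with $p/n$. For $\hat w$ we have $\mathcal J\subset\mathcal P_1$. Since $\phi(t)\ge1-2t$,

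$$
\Psi(\hat w,\mathcal S)\ge\min_{t\ge0}\{n+\gamma nR^2t^2-2nt\}=n\Big(1-\frac1{\gamma R^2}\Big).
$$

Given $\varepsilon>0$, choose $\gamma$ small and then $p/n$ large. In the worst case over tight frames, equal weights have statistical dimension at most $\varepsilon n$, whereas $\hat w$ has statistical dimension at least $(1-\varepsilon)n-3$.

## Appendix: Proofs

### A. Proof of Proposition 1

The null space of $A$ shares a ray with $e^{tH}\mathcal C$ exactly when that of $Ae^{tH}$ shares one with $\mathcal C$. The density of $Ae^{tH}$ at $B$ is a constant times

$$
\exp\big(-mt\operatorname{tr}H-\tfrac12\|Be^{-tH}\|_F^2\big).
$$

Differentiating under the integral gives (9). The choice $H=I$ leaves the cone unchanged, so $\operatorname{tr}M=0$. It remains to construct $c$.

*The extreme values of $m$.* We have $q_{n-1}(\mathcal C)=2\,\mathbb P\{g\in\mathcal C\}$. For $m=n-1$ and a unit vector $u$, differentiating this formula along $H=uu^T$ gives

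$$
u^TMu=2\,\mathbb E\big[(1-\langle u,g\rangle^2)\mathbf 1_{g\in\mathcal C}\big].
$$

By the Brascamp–Lieb inequality, this is nonnegative when $u$ is orthogonal to $c=\mathbb E[g\mid g\in\mathcal C]$. For $m=1$, (6) and $(e^{tH}\mathcal C)^\circ=e^{-tH}\mathcal C^\circ$ give the same formula with $\mathcal C^\circ$ in place of $\mathcal C$.

*Notation for $2\le m\le n-2$.* The manifold $\Sigma$ is compact and connected, of dimension $n-2\ge2$. Let $X$ be its position vector, $\nu$ its outward unit normal in the sphere, and $W=d\nu\succ0$ its shape operator. Put $k=n-2-m$. Write $\sigma_k^{(i)}$ and $\sigma_k^{(ij)}$ for $\sigma_k$ with the indicated curvatures omitted. Counting monomials gives

$$
\sum_{j\ne i}\sigma_k^{(ij)}=(m-1)\sigma_k^{(i)},\qquad \sum_i\sigma_k^{(i)}=m\sigma_k,\qquad \sum_i\lambda_i\sigma_k^{(i)}=(k+1)\sigma_{k+1}. \tag{18}
$$

The Newton tensor $N=\partial\sigma_{k+1}/\partial W$ is diagonal in a principal frame, with entries $\sigma_k^{(i)}>0$. It is divergence-free by the Codazzi equation [18]. Thus

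$$
\Lambda f:=\operatorname{tr}(N\nabla^2f)=\operatorname{div}(N\nabla f)
$$

is elliptic. We claim that, for smooth $f$,

$$
\int_\Sigma\sigma_kf=0\quad\Longrightarrow\quad\int_\Sigma\langle N\nabla f,\nabla f\rangle\ge m\int_\Sigma\sigma_kf^2. \tag{19}
$$

*Proof of (19).* Work in an orthonormal frame. With the generalized Kronecker symbol and summation over repeated indices, define

$$
Q(B,B')=\frac1{k!}\,\delta^{\,i\,j\,a_1\dots a_k}_{\,i'j'b_1\dots b_k}\,B_{ii'}B'_{jj'}W_{a_1b_1}\cdots W_{a_kb_k}
$$

for symmetric $B,B'$. In a principal frame,

$$
Q(B,B')=\sum_{i\ne j}\sigma_k^{(ij)}(B_{ii}B'_{jj}-B_{ij}B'_{ij}).
$$

This is a positive multiple of the mixed discriminant of $B$, $B'$, $k$ copies of $W$ and $m-2$ copies of $I$. By (18), $Q(B,I)=(m-1)\operatorname{tr}(NB)$ and $Q(I,I)=m(m-1)\sigma_k$. Alexandrov's inequality gives

$$
Q(\nabla^2f,\nabla^2f)\le(m-1)\frac{(\Lambda f)^2}{m\sigma_k}. \tag{20}
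$$

Write $f_i$ and $f_{ij}$ for covariant derivatives, and consider the vector field

$$
Y_i=\frac1{k!}\,\delta^{\,i\,j\,a_1\dots a_k}_{\,i'j'b_1\dots b_k}\,f_{i'}f_{jj'}W_{a_1b_1}\cdots W_{a_kb_k}.
$$

In its divergence, the terms containing $\nabla_iW_{a_lb_l}$ vanish. This is because that tensor is symmetric in $i,a_l$ by Codazzi, while the Kronecker symbol is antisymmetric. Hence, in a principal frame,

$$
\operatorname{div}Y=Q(\nabla^2f,\nabla^2f)-\sum_{i\ne j}\sigma_k^{(ij)}f_i\,(\nabla_jf_{ij}-\nabla_if_{jj}).
$$

For each fixed pair $i\ne j$, the Ricci identity and the Gauss equation give $\nabla_jf_{ij}-\nabla_if_{jj}=(1+\lambda_i\lambda_j)f_i$. We integrate, and use $\lambda_i\lambda_j>0$ and (18):

$$
\int_\Sigma Q(\nabla^2f,\nabla^2f)=\int_\Sigma\sum_{i\ne j}\sigma_k^{(ij)}(1+\lambda_i\lambda_j)f_i^2\ge(m-1)\int_\Sigma\langle N\nabla f,\nabla f\rangle.
$$

Together with (20), this yields

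$$
\int_\Sigma\frac{(\Lambda f)^2}{m\sigma_k}\ge\int_\Sigma\langle N\nabla f,\nabla f\rangle. \tag{21}
$$

The elliptic operator $-\Lambda/(m\sigma_k)$ is self-adjoint and nonnegative on $L^2(\Sigma)$ with weight $m\sigma_k$. It has an orthonormal basis of smooth eigenfunctions, and its kernel consists of the constants. For an eigenfunction with eigenvalue $\mu$, (21) reads $\mu^2\ge\mu$. Every nonzero eigenvalue is therefore at least $1$, which proves (19).

*Conclusion.* Let $c=\int_\Sigma\sigma_kX$. This vector is fixed by all orthogonal symmetries of $\mathcal C$. For $u\perp c$, the function $f=\langle u,X\rangle$ satisfies the hypothesis of (19). Its Hessian is $\nabla^2f=-fI-\langle u,\nu\rangle W$, so (18) gives

$$
-\Lambda f=m\sigma_kf+(k+1)\sigma_{k+1}\langle u,\nu\rangle.
$$

Multiplying by $f$ and integrating, we obtain

$$
(k+1)\int_\Sigma\sigma_{k+1}\langle u,X\rangle\langle u,\nu\rangle=\int_\Sigma\langle N\nabla f,\nabla f\rangle-m\int_\Sigma\sigma_kf^2\ge0.
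$$

For $H=uu^T$, the motion $X\mapsto e^{tH}X/\|e^{tH}X\|$ has normal speed $\langle u,X\rangle\langle u,\nu\rangle$ at $t=0$. Since $k+1=n-1-m$, (8) and (9) give $u^TMu\ge0$. ∎

### B. Proof of Theorem 1

If $\mathcal C$ is a subspace, then $q_m(T\mathcal C)=q_m(\mathcal C)$. Otherwise, continuity lets us assume that $\mathcal C$ is smooth. After scaling $T$ and composing it with an orthogonal map, we may write $T=e^H$ with $0\preceq H\preceq(\log\kappa)I$. Put

$$
b(t)=\sin^2\theta_m(e^{tH}\mathcal C)\in(0,1).
$$

Fix $t$, and let $M$ and $\mathcal E$ be associated with $e^{tH}\mathcal C$. Let $u$ be a unit eigenvector for the smallest eigenvalue of $M$. By Proposition 1, the positive eigenvalues of $M$ sum to $-u^TMu$. Hence (7) and (9) give

$$
\rho(b)\,b'=\operatorname{tr}(HM)\le(\log\kappa)(-u^TMu). \tag{22}
$$

By rotation invariance, $\mathbb E[A^TA\mid\Pi]$ is a constant multiple of $\Pi$. Taking traces shows that it equals $n\Pi$. Put $\xi=u^T\Pi u$. Since $\mathcal E$ depends only on $\Pi$,

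$$
-u^TMu=\mathbb E[(m-n\xi)\mathbf 1_{\mathcal E}].
$$

The events $\mathcal E$ and $\{\xi\le b\}$ have the same probability, and $m-n\xi$ decreases in $\xi$. Therefore

$$
-u^TMu\le\int_0^b(m-nz)\rho(z)\,dz=2b(1-b)\rho(b).
$$

The last identity follows by differentiating $b^{m/2}(1-b)^{(n-m)/2}$. Substituting into (22) gives

$$
\frac d{dt}\log\frac b{1-b}\le2\log\kappa.
$$

Integration over $[0,1]$ proves the upper bound in (10). Applying it to $T^{-1}$ and $T\mathcal C$ proves the lower bound. For a circular cone, scaling the orthogonal complement of the axis by $\kappa^{\pm1}$ gives equality. ∎

### C. Proof of Theorem 2

Fix a unit vector $e\in\mathbb R^n$. For a nonempty closed convex set $\mathcal K\subseteq e^\perp$, let $\mathcal C(\mathcal K)$ be the closure of $\{t(e+z):t\ge0,\ z\in\mathcal K\}$. This cone is not a subspace.

**Lemma 1.** *If $\mathcal K=-\mathcal K$ and $T$ is invertible with $\kappa(T)\le\kappa$, then for every $m$,*

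$$
q_m(\mathcal C(\kappa^{-1}\mathcal K))\le q_m(T\mathcal C(\mathcal K))\le q_m(\mathcal C(\kappa\mathcal K)).
$$

*Proof.* We may take $m\le n-1$. For the upper bound, continuity lets us assume that $\mathcal C(\mathcal K)$ is smooth.

First let $R$ be an invertible linear map of $e^\perp$ with $\|R\|\le1$. We show that

$$
q_m(\mathcal C(R\mathcal K))\le q_m(\mathcal C(\mathcal K)). \tag{23}
$$

Up to an orthogonal factor, $R=\exp(-H)$ with $H\succeq0$. Extend $H$ by $He=0$. Each cone $\exp(-tH)\mathcal C(\mathcal K)$ is preserved by $2ee^T-I$, so its vector $c$ in Proposition 1 is a multiple of $e$. Its matrix $M$ is thus positive semidefinite on $e^\perp$, and $\operatorname{tr}(HM)\ge0$. By (9), $q_m$ is nonincreasing along this path, which proves (23).

Now consider $T$. After composing it with an orthogonal map and scaling, we may assume that $T(e^\perp)=e^\perp$ and $Te=e+z_0$ with $z_0\perp e$. Then $T^Te=e$, so the smallest singular value of $T$ is at most $1$, and $\|T\|\le\kappa$.

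The vector $Ae$ is independent of the restriction of $A$ to $e^\perp$. Conditioning on that restriction and applying Anderson's inequality gives

$$
q_m(T\mathcal C(\mathcal K))=\mathbb P\{-Ae\in Az_0+AT\mathcal K\}\le\mathbb P\{-Ae\in AT\mathcal K\}=q_m(\mathcal C(T\mathcal K)).
$$

Since $T\mathcal K=(T/\kappa)(\kappa\mathcal K)$, (23) proves the upper bound.

For the lower bound, let $\mathcal K^*$ be the polar set of $\mathcal K$ within $e^\perp$. Then $\mathcal C(\mathcal K)^\circ=-\mathcal C(\mathcal K^*)$. By (6) and the upper bound,

$$
q_m(T\mathcal C(\mathcal K))=1-q_{n-m}(T^{-T}\mathcal C(\mathcal K^*))\ge1-q_{n-m}(\mathcal C(\kappa\mathcal K^*))=q_m(\mathcal C(\kappa^{-1}\mathcal K)).\qquad∎
$$

We apply the lemma in $\mathbb R^p$, with $e=-a/\|a\|$ and

$$
\mathcal K=\Big\{z\perp a:\sum_{j\notin\mathcal S}w_j|z_j|\le\|a\|\Big\}.
$$

The vector $e$ is supported on $\mathcal S$. Hence (3) gives $\mathcal D(I,w^{[c]},\Omega x)=\mathcal C(c\mathcal K)$ for every $c>0$.

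If $p=n$, then $\mathcal D(\Omega,w,x)=\Omega^{-1}\mathcal C(\mathcal K)$, and the lemma gives (11) and (12). The two diagonal operators turn (1) into weighted $\ell_1$ minimization with weights $w^{[\kappa]}$ and $w^{[1/\kappa]}$, so they attain the bounds.

If $p>n$, append to the columns of $\Omega$ an orthonormal basis of $\operatorname{range}(\Omega)^\perp$ multiplied by $\|\Omega\|$. The resulting square matrix $\widetilde\Omega$ has the same condition number, and

$$
\mathcal D(\Omega,w,x)\times\{0\}\subseteq\widetilde\Omega^{-1}\mathcal C(\mathcal K).
$$

The lemma and the monotonicity of $q_m$ give (11). ∎

### D. Proof of Proposition 2

*Upper bound.* Scale $\Omega$ so that $\Omega=Ue^H$, with $U^TU=I$ and $0\preceq H\preceq(\log\kappa)I$. Put $\mathcal Z=\tau U^T\mathcal B$ and $v=\tau\Omega^Ta$. By (4),

$$
\delta(\mathcal D(\Omega,w,x))\le\mathbb E\operatorname{dist}^2(g-v,e^H\mathcal Z).
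$$

The function $\operatorname{dist}^2(\cdot,e^H\mathcal Z)$ is even and has a $2$-Lipschitz gradient. In its expansion about $g$, the linear term therefore has mean zero and the remainder is at most $\|v\|^2$. Thus

$$
\delta(\mathcal D(\Omega,w,x))\le\kappa^2\tau^2\|w_{\mathcal S}\|^2+h(1),\qquad h(t):=\mathbb E\operatorname{dist}^2(g,e^{tH}\mathcal Z). \tag{24}
$$

We show that $h$ is nonincreasing. Let $\pi(g)$ be the point of $e^{tH}\mathcal Z$ nearest to $g$. The minimum of $\|g-e^{tH}z\|^2$ over the compact set $\mathcal Z$ has a unique minimizer, so it can be differentiated in $t$:

$$
h'(t)=-2\,\mathbb E\langle g-\pi(g),H\pi(g)\rangle.
$$

The map $\pi$ is odd. It is also the $1$-Lipschitz gradient of a convex function, so its Jacobian $J$ is symmetric with $0\preceq J\preceq I$ almost everywhere. Gaussian integration by parts and the Brascamp–Lieb inequality give, for every $u$,

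$$
\mathbb E[\langle u,g\rangle\langle u,\pi(g)\rangle]=\mathbb E\,u^TJu\ge\mathbb E\|Ju\|^2\ge\mathbb E\langle u,\pi(g)\rangle^2.
$$

Expanding $H\succeq0$ in its eigenvectors shows that $h'\le0$.

Since $g=U^TUg$ and $\|U^T\|=1$, we obtain

$$
h(1)\le h(0)\le\mathbb E\operatorname{dist}^2(Ug,\tau\mathcal B).
$$

The coordinate $(Ug)_j$ has law $N(0,\ell_j)$. Evaluating the last expression coordinate by coordinate and using (24) proves (13).

Next, $\phi$ is decreasing and $\ell_j\le1$, so $\ell_j\phi(\tau w_j/\sqrt{\ell_j})\le\ell_j\phi(\tau w_j)$. The resulting bound is linear in $\ell$. Because $\phi\le1$, its maximum subject to $0\le\ell_j\le1$ and $\sum_j\ell_j=n$ occurs at the indicator of $\mathcal S\cup\mathcal J$. Hence $\delta\le\Psi$.

*Lower bound.* We need an error estimate for the standard formula of [2].

**Lemma 2.** *Let $z\in\mathbb R^n$ have support $\mathcal T$ with $1\le|\mathcal T|<n$, and let $v\in(0,\infty)^n$. Then*

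$$
\delta(\mathcal D(I,v,z))\ge\min_{\tau\ge0}\Big\{|\mathcal T|+\tau^2\|v_{\mathcal T}\|^2+\sum_{j\notin\mathcal T}\phi(\tau v_j)\Big\}-3.
$$

*Proof.* We may assume $z\ge0$. Put

$$
G(\tau)=\|g_{\mathcal T}-\tau v_{\mathcal T}\|^2+\sum_{j\notin\mathcal T}(|g_j|-\tau v_j)_+^2.
$$

By (4), $\delta=\mathbb E\min_{\tau\ge0}G(\tau)$, and the expression in braces is $\mathbb EG(\tau)$. Its minimizer $\tau_0$ is positive and satisfies $\mathbb EG'(\tau_0)=0$, that is,

$$
\tau_0\|v_{\mathcal T}\|^2=\sum_{j\notin\mathcal T}v_j\chi(\tau_0v_j).
$$

Gaussian integration by parts gives $2\chi(t)=\mathbb E[|g_1|(|g_1|-t)_+^2]\ge t\phi(t)$. By independence,

$$
\tfrac14\mathbb E\,G'(\tau_0)^2=\tfrac14\operatorname{Var}G'(\tau_0)\le\|v_{\mathcal T}\|^2+\sum_{j\notin\mathcal T}v_j^2\phi(\tau_0v_j)\le3\|v_{\mathcal T}\|^2.
$$

The function $G(\tau)-\tau^2\|v_{\mathcal T}\|^2$ is convex, so

$$
\min_{\tau\ge0}G(\tau)\ge G(\tau_0)-\frac{G'(\tau_0)^2}{4\|v_{\mathcal T}\|^2}.
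$$

Taking expectations proves the lemma. ∎

To finish, let the rows of $\Omega$ indexed by $\mathcal S\cup\mathcal J$ be the $n$ coordinate vectors, with those in $\mathcal S$ multiplied by $\kappa$. Set the other rows to zero, and choose $x$ with $\operatorname{supp}(\Omega x)=\mathcal S$. Then $\kappa(\Omega)=\kappa$, and (1) is weighted $\ell_1$ minimization on $\mathbb R^n$ with weights $(\kappa w_{\mathcal S},w_{\mathcal J})$. Lemma 2 gives $\delta\ge\Psi-3$. ∎

### E. Proof of Theorem 3

*(a)* The sum defining $\beta$ is continuous, equals $p$ at $\beta=0$, and equals $s$ at $\beta=1$. So $\beta$ exists. Put $k_i=n_i-s_i$. Then

$$
0<k_i\le|\mathcal P_i|-s_i,\qquad\sum_ik_i=n-s,
$$

and (15) gives

$$
m^*=\sum_i\min_{t\ge0}\big\{s_i(1+\kappa^2t^2)+k_i\phi(t)\big\}. \tag{25}
$$

Consider $w^*$ and any admissible support. The sets with $\alpha_i\le\beta$, if there are any, share the largest weight. Every other set has exactly $k_i$ indices outside $\mathcal S$. Therefore

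$$
\sum_{j\in\mathcal J}\phi(w^*_j)=\sum_ik_i\,\phi(\omega_\kappa(\tilde\alpha_i)).
$$

Taking $\tau=1$ in (14) and using Proposition 2 gives $\Delta(w^*)\le m^*$.

Now let $w$ be arbitrary. Form $\mathcal S$ from the indices of $s_i$ largest weights in each $\mathcal P_i$, and let $t_i$ be the smallest of these weights. Then $\|w_{\mathcal S}\|^2\ge\sum_is_it_i^2$.

The sum $\sum_{j\in\mathcal J}\phi(\tau w_j)$ is the maximum of $\sum_{j\notin\mathcal S}\zeta_j\phi(\tau w_j)$ subject to $0\le\zeta_j\le1$ and $\sum_j\zeta_j=n-s$. Take $\zeta_j=k_i/(|\mathcal P_i|-s_i)$ on $\mathcal P_i\setminus\mathcal S$, where $w_j\le t_i$. This shows that

$$
\sum_{j\in\mathcal J}\phi(\tau w_j)\ge\sum_ik_i\phi(\tau t_i).
$$

By (25), $\Psi(w,\mathcal S)\ge m^*$. Proposition 2 then gives $\Delta(w)\ge m^*-3$.

*(b)* The upper bound is (13) with $\ell_j=1/r$ and $\tau=r^{-1/2}$.

For the lower bound, choose $\mathcal S$ and $t_i$ as in (a). Split each $\mathcal P_i\cap\mathcal S$ and $\mathcal P_i\setminus\mathcal S$ into groups of $r$ indices. Assign a different coordinate vector of $\mathbb R^n$ to each of these $n$ groups, and use it for all rows in the group, multiplied by $\kappa$ on $\mathcal S$. The resulting operator is balanced and has condition number $\kappa$.

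After division by $r$, the objective in (1) is a weighted $\ell_1$ norm on $\mathbb R^n$. The set $\mathcal P_i$ contributes $n_i\alpha_i$ support coordinates with weights at least $\kappa t_i$, and $n_i(1-\alpha_i)$ other coordinates with weights at most $t_i$. Lemma 2 and (15) give $\delta\ge\sum_in_i\psi_\kappa(\alpha_i)-3$. ∎

## References

[1] S. Daei, F. Haddadi and A. Amini, "Improved recovery of analysis sparse vectors in presence of prior information," arXiv:1808.04107, 2018.

[2] D. Amelunxen, M. Lotz, M. B. McCoy and J. A. Tropp, "Living on the edge: Phase transitions in convex programs with random data," *Inf. Inference*, vol. 3, 2014.

[3] A. Flinth, "Optimal choice of weights for sparse recovery with prior information," *IEEE Trans. Inf. Theory*, vol. 62, 2016.

[4] D. Amelunxen, M. Lotz and J. Walvin, "Effective condition number bounds for convex regularization," *IEEE Trans. Inf. Theory*, vol. 66, 2020.

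[5] M. Kabanava and H. Rauhut, "Analysis $\ell_1$-recovery with frames and Gaussian measurements," *Acta Appl. Math.*, vol. 140, 2015.

[6] M. Genzel, G. Kutyniok and M. März, "$\ell^1$-analysis minimization and generalized (co-)sparsity: When does recovery succeed?" *Appl. Comput. Harmon. Anal.*, vol. 52, 2021.

[7] R. Takbiri and S. Daei, "Distribution-aware $\ell_1$ analysis minimization," arXiv:2212.13582.

[8] R. Schneider, *Convex Cones: Geometry and Probability*. Springer, 2022.

[9] T. Luo, Y. Wei and R. Zhou, "Alexandrov–Fenchel inequalities for convex domains in the sphere," arXiv:2609.13829, 2026.

[10] R. Schneider, *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed. Cambridge Univ. Press, 2014.

[11] G. Solanes, "Integral geometry and the Gauss–Bonnet theorem in constant curvature spaces," *Trans. Amer. Math. Soc.*, vol. 358, 2006.

[12] T. W. Anderson, "The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities," *Proc. Amer. Math. Soc.*, vol. 6, 1955.

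[13] H. J. Brascamp and E. H. Lieb, "On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation," *J. Funct. Anal.*, vol. 22, 1976.

[14] Y. Shenfeld and R. van Handel, "Mixed volumes and the Bochner method," *Proc. Amer. Math. Soc.*, vol. 147, 2019.

[15] Y. Hu and M. N. Ivaki, "New quermassintegral and Poincaré type inequalities for non-convex domains," arXiv:2408.06057, 2024.

[16] R. A. Horn and C. R. Johnson, *Matrix Analysis*, 2nd ed. Cambridge Univ. Press, 2013.

[17] G. Paouris and P. Pivovarov, "Intrinsic volumes and linear contractions," *Proc. Amer. Math. Soc.*, vol. 141, 2013.

[18] R. C. Reilly, "Variational properties of functions of the mean curvatures for hypersurfaces in space forms," *J. Differential Geom.*, vol. 8, 1973.
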